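# ON THE FINITE CONVERGENCE OF THE PROJECTION METHOD FOR REDUNDANT SYSTEMS OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projection method solves a system of linear inequalities by projecting repeatedly on the most distant halfspace. It needs one step when every supporting halfspace of the solution set is available, and it can need infinitely many when only the facets are. We ask whether finitely many redundant inequalities can restore termination. For every full dimensional polyhedron, in every dimension, we prove that they can. If the polyhedron is not smooth enough in Goffin's sense, the phenomenon is isolated: every finite description fails to guarantee termination for all relaxation parameters slightly greater than 1. We obtain no bound on the number of added inequalities.

## SYNOPSIS

Chapter I poses the question and recalls what is known.

Chapter II prepares two tools. The first removes the inner normals of a polyhedron in small pieces, in an order compatible with all its normal cones. The second provides finite sets of unit vectors adapted to a given family of hyperplanes.

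Chapter III contains the main theorem. Let $P$ be a full dimensional polyhedron, given by finitely many inequalities, and let $\varepsilon\in(0,1]$. Finitely many redundant inequalities can be added so that, with the most distant halfspace chosen at each step:

(i) The relaxation method terminates from every initial point, for every sequence of parameters in $\{1\}\cup[1+\varepsilon,2]$.

(ii) With parameter 1, the number of steps is at most logarithmic in the initial distance to $P$, and it is bounded if $P$ is a cone. The constants depend on the enlarged system.

Rational systems can be enlarged by rational inequalities. We then show that the gap between 1 and $1+\varepsilon$ can be closed only if $P$ is smooth enough.

Chapter IV states what remains open, and the Appendix works out the plane wedge.

## CHAPTER I. THE QUESTION AND ITS BACKGROUND

### 1.0 Finite Versus Complete

Goffin's thesis [7] opens with the suggestion that additional hyperplanes help the relaxation method, and it closes without deciding how far this is true. It treats two extreme cases.

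With the complete family of supporting halfspaces, the most distant halfspace passes through the nearest point of $P$, and one projection solves the problem. With a finite family, termination of the projection method is proved only for *smooth enough* polyhedra. For the others, item 2 of the Addendum to [7] asserts that some initial point gives infinite convergence.

This leaves a question between the two extremes.

> Does every full dimensional polyhedron have a *finite* description on which the projection method always terminates?

Approximating the complete family is not enough. Each added normal may form new obtuse pairs with the old ones, and the method can zigzag forever between the members of such a pair. In fact, if $P$ is not smooth enough, any finite description can be spoiled by two more inequalities (Theorem (3.3.1)). The difficulty is to make the process of repair come to an end.

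### 1.1 Preliminaries

Throughout, $P\ne R^n$ is a polyhedron of dimension $n$ in $R^n$, and $B$ is the unit spherical surface. A *description* of $P$ is a finite family of halfspaces

$$\{x\mid \langle a,x\rangle+\beta\ge0\},\qquad a\in B,$$

whose intersection is $P$. The *violation* of such a halfspace at $x$ is $-\langle a,x\rangle-\beta$.

For a nonempty finite set $Y\subseteq B$, let $\operatorname{Best}(u,Y)$ be the set of points of $Y$ at which $\langle u,\cdot\rangle$ is largest. If $u\in B$, these are the points of $Y$ nearest to $u$.

We say that $Y$ is *$\delta$-dense in* $X$ if every point of $X$ is within distance $\delta$ of $Y$. The *cap* $\operatorname{Cap}(z,r)$ is the set $\{v\in B\mid \|v-z\|<r\}$.

### 1.2 Earlier Results

(1.2.1) The *relaxation method* stops if $x^q\in P$. Otherwise it selects a halfspace of largest violation $d^q$, with normal $a^q$, and sets

$$x^{q+1}=x^q+\lambda^q d^q a^q .$$

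Ties are broken arbitrarily. The *projection method* is the case where every $\lambda^q=1$.

(1.2.2) **THEOREM** (Agmon [1]; Motzkin and Schoenberg [12]). Let $\lambda^q\in[1,2]$ for all $q$.

(i) $\|x^{q+1}-y\|\le\|x^q-y\|$ for every $y\in P$.

(ii) If the sequence is infinite, it converges to a boundary point of $P$.

(iii) For the projection method, $d(x^{q+1},P)\le\theta\, d(x^q,P)$, where $\theta\in(0,1)$ depends only on the description.

The parameter is allowed to vary in (ii), because a sequence satisfying (i) for a set with interior points converges, and $d^q\le\|x^{q+1}-x^q\|$.

(1.2.3) **THEOREM** (Hoffman [9]). For a consistent finite system of linear inequalities and equations, the distance to the solution set is at most a constant times the largest violation.

For an inconsistent finite system, the largest violation is bounded away from zero, since a linear program attains its infimum.

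(1.2.4) The polyhedron $P$ is *smooth enough* if any two normals of halfspaces tight at a common point of $P$ have nonnegative inner product.

(1.2.5) **THEOREM** (Goffin [7, (3.3.1)]; see also [8]). If $P$ is smooth enough, the method terminates for every description and every fixed $\lambda\in[1,2]$. For general $P$, it terminates if $\lambda\in(2/(1+\nu(P)),2]$, where $\nu(P)$ is the inner measure of $P$.

The Addendum to [7] enlarges the last interval, but for a polyhedron which is not smooth enough it still excludes $\lambda=1$.

The closest earlier use of redundancy is Merzlyakov's method [11], which adds finitely many positive combinations of the inequalities. Goffin shows that (1.2.5) remains valid for it, with the same range of $\lambda$ [7, (4.1.4)]. Later work obtains finite convergence by lengthening the steps [3], [10], or treats alternating projections between two disjoint sets [4]. Smooth enough cones, now called obtuse, are used with reflections in [2]. We know of no earlier treatment of the question in 1.0.

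## CHAPTER II. TOOLS

### 2.1 Cones of Inner Normals

For a nonempty face $F\ne P$, let $K_F$ be the cone of vectors $a$ such that $\langle a,\cdot\rangle$ attains its minimum over $P$ at every point of $F$. In any description, $K_F$ is generated by the normals of the halfspaces tight on $F$. It is pointed, because $\dim P=n$.

Let $\mathcal K$ be the finite family of these cones. Every nonzero face of a member is a member, and two members meet in a common face. Put

$$W=B\cap\bigcup_{K\in\mathcal K}K .$$

Each $a\in W$ is the normal of a supporting halfspace

$$H(a)=\{x\mid\langle a,x\rangle\ge\min_{y\in P}\langle a,y\rangle\},$$

and $H(a)$ is tight on $F$ exactly when $a\in K_F$.

(2.1.1) **LEMMA** (compare [7, (2.3.14)]). There are unit vectors $e_K$ in the relative interiors of the cones $K\in\mathcal K$, and a number $\gamma\in(0,1]$, such that

$$\langle e_K,v\rangle\ge\gamma\|v\|\qquad\text{for all }K\in\mathcal K,\ v\in K .$$

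*Proof.* The dual cone $K^*=\{y\mid\langle y,K\rangle\ge0\}$ has interior points, since $K$ is pointed. If its interior missed the relative interior of $K$, some $g\ne0$ would satisfy $\langle g,K\rangle\le0\le\langle g,K^*\rangle$. Then $g\in K$ and $\langle g,g\rangle\le0$, which is impossible.

Choose a unit vector $e_K$ in the intersection. It has positive inner product with every point of the compact set $K\cap B$, and $\mathcal K$ is finite. Q.E.D.

### 2.2 Peeling the Set of Normals

(2.2.1) **LEMMA.** There are compact sets $X_1,\dots,X_M$, of diameter at most $1/4$ and with union $W$, such that the sets $R_j=X_j\cup\dots\cup X_M$ have the following property:

$$z\in R_j\cap K,\quad s\ge0\quad\Longrightarrow\quad \frac{z+se_K}{\|z+se_K\|}\in R_j\qquad(K\in\mathcal K).$$

*Proof.* We use the barycentric subdivision of $\mathcal K$ determined by the vectors $e_K$ (see [6, Chapter III]). Every $x\in\bigcup K$ has a unique expression

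$$x=\sum_K t_K(x)\,e_K,\qquad t_K(x)\ge0,$$

in which the cones with positive coefficients form a chain under inclusion. The coefficients are continuous and positively homogeneous. If $x\in K$, the chain consists of faces of $K$. Adding $se_K$ to such an $x$ therefore increases $t_K$ by $s$ and changes no other coefficient.

For $J\in\mathcal K$ and $x\neq0$, define

$$\varphi_J(x)=\sum_{K\subseteq J}t_K(x)\Big/\sum_K t_K(x).$$

Then

$$\varphi_J(x+se_K)\le\varphi_J(x)\qquad\text{for }x\in K\setminus\{0\},\ s\ge0. \tag{1}$$

Indeed, both sides equal 1 if $K\subseteq J$. Otherwise the numerator is unchanged and the denominator increases by $s$.

The numbers $\varphi_J(x)$ determine the ratios $t_K(x)/\sum_J t_J(x)$, by induction on $\dim K$. Thus $\varphi=(\varphi_J)_{J\in\mathcal K}$ is continuous and injective on the compact set $W$, and its inverse is uniformly continuous. Give $x\in W$ the label

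$$\ell(x)=(\lceil m\varphi_J(x)\rceil)_{J\in\mathcal K},$$

with the integer $m$ so large that points with equal labels are within distance $1/4$.

List the labels which occur as $\ell_1,\dots,\ell_M$, in nonincreasing order of the sum of their components. Let $X_j$ be the closure of the set of points with label $\ell_j$. We claim that

$$R_j=\{x\in W\mid m\varphi(x)\le\ell_k\text{ componentwise, for some }k\ge j\}.$$

The right side is closed and contains all points with labels $\ell_j,\dots,\ell_M$, so it contains $R_j$. Conversely, if $m\varphi(x)\le\ell_k$, then $\ell(x)$ either equals $\ell_k$ or has a smaller sum. In both cases $x\in R_k$.

The lemma follows from this expression for $R_j$ and (1). Q.E.D.

### 2.3 Nets Adapted to Hyperplanes

Let $\mathcal L$ be a finite family of hyperplanes through the origin, and let $0<r\le1/4$.

(2.3.1) A finite set $Y\subseteq\operatorname{Cap}(z,r)$ is an *adapted $\delta$-net* if it is $\delta$-dense in the cap, and

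$$\operatorname{Best}(u,Y)\subseteq L\quad\text{whenever}\quad L\in\mathcal L,\ \ z\in L,\ \ u\in L\setminus\{0\},\ \ \langle u,z\rangle\ge0 .$$

The next proof places points on concentric spheres, a device known from conforming Delaunay triangulations [5], [13].

(2.3.2) **LEMMA.** For every $\delta>0$:

(i) Every cap $\operatorname{Cap}(z,r)$ has an adapted $\delta$-net containing $z$.

(ii) There is a finite set $Y\subseteq B$, $\delta$-dense in $B$, such that $\operatorname{Best}(u,Y)\subseteq L$ for all $L\in\mathcal L$ and $u\in L\setminus\{0\}$.

*Proof.* Both statements are trivial for $n=1$. Assume that they hold in dimension $n-1$.

(i) Apply (ii) in $z^\perp$, with density $\delta/2$, to the hyperplanes $L\cap z^\perp$ for which $z\in L\in\mathcal L$. Call the resulting set $Y'$.

The cap consists of the points $z\cos t+v\sin t$ with $v\in B\cap z^\perp$ and $0\le t<t_0$, for some $t_0<\pi/2$. Take a finite $\delta/2$-dense subset $T$ of $[0,t_0)$ containing 0, and put

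$$Y=\{z\cos t+v\sin t\mid t\in T,\ v\in Y'\}.$$

This set contains $z$ and is $\delta$-dense in the cap.

Let $L$ and $u$ be as in (2.3.1). Write $u=\alpha z+u'$, with $\alpha\ge0$ and $u'\in L\cap z^\perp$. If $u'=0$, the only best point is $z$. Otherwise a best point has either $t=0$ or $v\in\operatorname{Best}(u',Y')\subseteq L$. In all cases it lies in $L$.

(ii) Cover $B$ by finitely many caps of radius at most $1/4$, each at positive distance from the members of $\mathcal L$ which miss its center. Let $\delta'>0$ be smaller than $\delta$, than $1/4$, and than all these distances. Let $Y$ be the union of adapted $\delta'$-nets of the caps.

Suppose that $u\in L\cap B$, and that $y\in\operatorname{Best}(u,Y)$ comes from the cap with center $z$. Since $\|u-y\|\le\delta'$, we have $z\in L$ and $\langle u,z\rangle>0$. The point $y$ is also best within the net of its own cap. Hence $y\in L$. Q.E.D.

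(2.3.3) *Remark.* If the members of $\mathcal L$ are rational, an adapted net can be chosen to consist of *rational directions*, that is, of normalized rational vectors. It can still contain $z$ if $z$ is such a direction.

To see this, start from an adapted $\delta/2$-net $Y$ containing $z$. For each $L\in\mathcal L$ through $z$, the unit vectors $u$ in (2.3.1) form a compact set. On this set, the maximum of $\langle u,\cdot\rangle$ over $Y\cap L$ exceeds its values on $Y\setminus L$ by a fixed positive amount. We may therefore move each point of $Y$ slightly, within the intersection of the members of $\mathcal L$ which contain it, and obtain an adapted $\delta$-net. Rational directions are dense among the unit vectors of each such intersection.

(2.3.4) **LEMMA.** Let $K$ be an intersection of closed halfspaces bounded by members of $\mathcal L$. Suppose that $\operatorname{Cap}(z,r)$ meets $K$, and meets only those members of $\mathcal L$ which contain $z$. Let $Y$ be an adapted $\delta$-net of the cap. Then $z\in K$, and

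$$\operatorname{Best}(u,Y)\subseteq K\qquad\text{for all }u\in K\text{ with }\langle u,z\rangle>0 .$$

In particular, $Y\cap K$ is $\delta$-dense in $K\cap\operatorname{Cap}(z,r)$.

*Proof.* Let $\langle g,\cdot\rangle\ge0$ be one of the halfspaces defining $K$.

*Case 1.* $\langle g,z\rangle\ne0$. The cap is connected, misses $g^\perp$, and meets $K$. Hence $\langle g,\cdot\rangle$ is positive on the whole cap.

*Case 2.* $\langle g,z\rangle=0$. Suppose that $y\in\operatorname{Best}(u,Y)$ and $\langle g,y\rangle<0$. Choose $s\ge0$ so that $u+sy\in g^\perp$. Then $\langle u+sy,z\rangle>0$ and $y\in\operatorname{Best}(u+sy,Y)$. By (2.3.1), $y\in g^\perp$, a contradiction.

The last assertion follows by taking $u$ in $K\cap\operatorname{Cap}(z,r)$. Q.E.D.

## CHAPTER III. THE ENLARGED SYSTEM

### 3.1 Construction

We add normals in $M$ rounds, one for each piece $X_j$. Each round is adapted to the hyperplanes orthogonal to all normals from earlier rounds. Thus a new normal answers only to its predecessors, and the construction ends.

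Fix a description of $P$, and let $D_0\subseteq W$ be its set of normals. Fix $\varepsilon\in(0,1]$, and put

$$\kappa=\gamma^2/20,\qquad \delta_0=\min\{\kappa,\ \varepsilon\gamma/3\}.$$

Let $\mathcal L_0$ be a finite family of hyperplanes through the origin such that every $K\in\mathcal K$ is an intersection of halfspaces bounded by members of $\mathcal L_0$.

(3.1.1) For $j=1,\dots,M$, proceed as follows.

(a) Put $\mathcal L_j=\mathcal L_0\cup\{a^\perp\mid a\in D_1\cup\dots\cup D_{j-1}\}$.

(b) For $z\in X_j$, let $\rho_j(z)>0$ be the minimum of 1 and the distances from $z$ to the members of $\mathcal L_j$ which do not contain it.

(c) Choose a finite set $Z_j\subseteq X_j$, containing $D_0\cap X_j$, such that the caps $\operatorname{Cap}(z,\kappa\rho_j(z))$, $z\in Z_j$, cover $X_j$.

(d) Let $\delta_j$ be the minimum of $\delta_{j-1}$ and the numbers $\kappa\rho_j(z)$, $z\in Z_j$.

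(e) In each of these caps choose a $\delta_j$-net $Y_{j,z}$ adapted to $\mathcal L_j$, containing $z$ if $z\in D_0$. Put

$$D_j=W\cap\bigcup_{z\in Z_j}Y_{j,z}.$$

Finally, let $D=D_1\cup\dots\cup D_M$. This finite set contains $D_0$. The *rank* of $a\in D$ is the least $j\ge1$ with $a\in D_j$.

Two properties follow at once. First, normals of equal rank satisfy

$$\|a-g\|\le\tfrac14+2\kappa, \tag{2}$$

so they are not orthogonal. Second, Lemma (2.3.4) and the monotonicity of the $\delta_j$ give

$$D\cap K\ \text{ is }\delta_j\text{-dense in }R_j\cap K\qquad(K\in\mathcal K,\ 1\le j\le M). \tag{3}$$

In particular, $D\cap K$ is $\delta_0$-dense in $B\cap K$.

The following lemma is the heart of the proof. Roughly, a step from the boundary of one halfspace towards a halfspace of equal or higher rank either stays on that boundary or leaves the cone.

(3.1.2) **LEMMA.** Let $K\in\mathcal K$, $u\in K\cap B$, $g\in\operatorname{Best}(u,D\cap K)$, and $w=u-\langle u,g\rangle g$. Suppose that some $a\in D$ satisfies

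$$\langle a,u\rangle=0,\qquad\langle a,g\rangle\ne0,\qquad\operatorname{rank}a\le\operatorname{rank}g .$$

Then $w\notin K$.

*Proof.* By (3), $\|u-g\|\le\kappa$. Hence $\alpha=\langle u,g\rangle\in[\tfrac12,1]$. If the ranks were equal, (2) would give $\|u-a\|\le\frac14+3\kappa<1$, although $u$ and $a$ are orthogonal unit vectors. So $j=\operatorname{rank}g$ exceeds $\operatorname{rank}a$, and $a^\perp\in\mathcal L_j$.

Let $g\in Y=Y_{j,z}$, and put $\rho=\rho_j(z)$. We bound $\|w\|$ from below and then from above.

(i) We have $\|u-z\|\le2\kappa$, so $\langle u,z\rangle>0$. By Lemma (2.3.4), $z\in K$ and $\operatorname{Best}(u,Y)\subseteq K$. Since $g\in Y\cap K\subseteq D\cap K$, it follows that $g\in\operatorname{Best}(u,Y)$.

If $z$ belonged to $a^\perp$, so would $g$, because $Y$ is adapted. Therefore $|\langle a,z\rangle|\ge\rho$, and

$$\|w\|\ge|\langle a,w\rangle|=\alpha|\langle a,g\rangle|\ge\tfrac12(1-\kappa)\rho>\rho/3 . \tag{4}$$

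(ii) Suppose that $w\in K$. Then $s=\langle w,e_K\rangle$ satisfies $\gamma\|w\|\le s\le1$, and

$$\|w-se_K\|\le\sqrt{1-\gamma^2}\,\|w\|\le(1-\gamma^2/2)\|w\| .$$

Put $p=\alpha z+se_K$ and $t=\|p\|$, so that $0<t\le2$. By Lemma (2.2.1), $p/t\in R_j\cap K$. By (3), some $g'\in D\cap K$ satisfies

$$\|g'-p/t\|\le\delta_j\le\kappa\rho .$$

As $g$ is best, $\langle u,g'\rangle\le\alpha$. Hence

$$\|u-tg'\|^2\ge1-2t\alpha+t^2\ge1-\alpha^2=\|w\|^2 .$$

On the other hand,

$$u-tg'=(w-se_K)+\alpha(g-z)+(p-tg').$$

Consequently $\|w\|\le(1-\gamma^2/2)\|w\|+3\kappa\rho$, that is,

$$\|w\|\le6\kappa\rho/\gamma^2=3\rho/10 .$$

This contradicts (4). Q.E.D.

(3.1.3) **LEMMA.** Let $K\in\mathcal K$, $u\in K\cap B$, $g\in\operatorname{Best}(u,D\cap K)$, and $\lambda\ge1+\varepsilon$. Then $u-\lambda\langle u,g\rangle g\notin K$.

*Proof.* With $\alpha$ and $w$ as before, $\alpha\ge\frac12$ and $\|w\|\le\|u-g\|\le\delta_0$. Hence

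$$\langle e_K,u-\lambda\alpha g\rangle=\langle e_K,w\rangle-(\lambda-1)\alpha\langle e_K,g\rangle\le\delta_0-\varepsilon\gamma/2<0 .$$

Q.E.D.

### 3.2 Finite Convergence

(3.2.1) **THEOREM.** Let $P$ be a full dimensional polyhedron with a given finite description, and let $\varepsilon\in(0,1]$. Finitely many supporting halfspaces can be added to the description so that, however ties are broken:

(i) The relaxation method terminates from every initial point, for every sequence $\lambda^q\in\{1\}\cup[1+\varepsilon,2]$.

(ii) The projection method takes at most

$$N\bigl(1+\log(1+d(x^0,P))\bigr)$$

steps, where $N$ depends only on the enlarged description. If $P$ is a cone, it takes at most $N$ steps from every initial point.

(iii) If the given halfspaces are rational, the added ones can be chosen rational.

*Proof.* We add the halfspaces $H(a)$, $a\in D$. A given halfspace with normal $a$ either equals $H(a)$ or has strictly smaller violation everywhere. So only the halfspaces $H(a)$ are ever selected, and we may discard the others.

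**Part (i).** Suppose that the sequence is infinite. It converges to a boundary point $x^*$. Let $F$ be the least face containing $x^*$, and put $K=K_F$ and $u^q=x^*-x^q\ne0$.

We begin as in [7, (3.3.2)]. For large $q$, every halfspace which is not tight at $x^*$ contains $x^q$. The remaining halfspaces have normals $a\in D\cap K$ and violations $\langle a,u^q\rangle$. After dropping an initial segment, we therefore have

$$a^q\in\operatorname{Best}(u^q,D\cap K),\qquad u^{q+1}=u^q-\lambda^q\langle u^q,a^q\rangle a^q,$$

and

$$u^q=\sum_{p\ge q}\lambda^pd^pa^p\in K .$$

Lemma (3.1.3), applied to $u^q/\|u^q\|$, shows that every remaining $\lambda^q$ equals 1.

Let $j$ be the least rank used infinitely often. Choose a step $q$ of rank $j$ after which no smaller rank is used. Then $u^{q+1}$ is orthogonal to $a^q$.

Suppose that $p>q$ and that $u^p$ is orthogonal to $a^q$. Since $u^{p+1}\in K$, Lemma (3.1.2) forces $\langle a^p,a^q\rangle=0$. Hence $u^{p+1}$ is orthogonal to $a^q$ as well.

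By induction, every later normal is orthogonal to $a^q$. But one of them has rank $j$, which contradicts (2).

**Part (ii).** By Part (i), the sequence ends at a point $x^*=x^T\in P$. Write $r_p=d(x^p,P)$.

Call step $p$ a *break*, with *witness* $q<p$, if

$$\langle a^s,a^q\rangle=0\ \ (q<s<p),\qquad\langle a^p,a^q\rangle\ne0,\qquad\operatorname{rank}a^q\le\operatorname{rank}a^p .$$

In this situation $x^p$ lies on the boundary of $H(a^q)$. We show that breaks are frequent, and that only boundedly many occur near $P$.

*(a) Any $2^M$ consecutive steps contain a break.*

Consider a block of steps without a break. Suppose that two steps $q<p$ of the block have equal rank, and that no smaller rank occurs between them. By (2), there is a first step in $(q,p]$ whose normal is not orthogonal to $a^q$. That step is a break, a contradiction.

Thus any two equal ranks in the block are separated by a smaller one. The smallest rank occurs only once, and it divides the block into two blocks with the same property and fewer ranks. By induction, the length is at most $2^M-1$.

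*(b) Three constants.*

Consider the finitely many systems obtained from the description by turning some, possibly none, of its inequalities into equations. By (1.2.3), there is a common Hoffman constant $h\ge1$ for the consistent systems. There is also $\bar r>0$ such that each inconsistent system has largest violation greater than $2\bar r$ at every point.

Next, fix $K\in\mathcal K$ and $a,g\in D\cap K$, with $\langle a,g\rangle\ne0$ and $\operatorname{rank}a\le\operatorname{rank}g$. The vectors $u\in B$ satisfying

$$\langle a,u\rangle=0,\qquad\langle g,u\rangle\ge0,\qquad g\in\operatorname{Best}(u,D\cap K) \tag{5}$$

form a compact set. For none of them does $w=u-\langle u,g\rangle g$ belong to $K$. Otherwise $u=w+\langle u,g\rangle g$ would belong to $K$ too, contrary to Lemma (3.1.2).

There are finitely many triples $(K,a,g)$. By compactness and homogeneity, there is $\eta>0$ such that for every triple and every $u\in R^n$ satisfying (5),

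$$d(u-\langle u,g\rangle g,\ K)\ge\eta\|u\| . \tag{6}$$

*(c) The number of breaks with $r_p\le\bar r$ is bounded.*

Let $p$ be such a break, with witness $q$. By (1.2.2)(i), applied to the point of $P$ nearest to $x^p$, all the points $x^p,\dots,x^T$ lie within $2r_p$ of $x^p$.

Turn into equations the inequalities used at step $q$ and at steps $p,\dots,T-1$. Each of these equations holds at one of the points $x^p,\dots,x^T$. So the resulting system has largest violation at most $2r_p$ at $x^p$, and it is consistent. Its solution set is a nonempty face $F\ne P$, and

$$d(x^*,F)\le2r_p+d(x^p,F)\le(2+2h)\,r_p . \tag{7}$$

Put $K=K_F$. This cone contains $a^q$ and $a^p,\dots,a^{T-1}$. For $x\in R^n$, let $u(x)$ be the orthogonal projection of $y-x$ on the linear hull of $K$, where $y\in F$. It does not depend on $y$, so $\|u(x)\|\le d(x,F)$. For $g\in D\cap K$, the violation of $H(g)$ at $x$ is $\langle g,u(x)\rangle$.

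Thus $u=u(x^p)$ satisfies (5) with $a=a^q$ and $g=a^p$. Moreover,

$$u(x^*)=\bigl(u-\langle u,a^p\rangle a^p\bigr)-\sum_{p<s<T}d^sa^s,$$

and the last sum belongs to $K$. From (6) we obtain

$$d(x^*,F)\ge\|u(x^*)\|\ge\eta\|u\|\ge\eta d^p\ge\eta r_p/h . \tag{8}$$

By (7) and (8), $d(x^*,F)$ is positive and

$$\frac{d(x^*,F)}{2+2h}\le r_p\le\frac h\eta\,d(x^*,F).$$

The ratio of the two bounds is fixed, and $r_{p+1}\le\theta r_p$. Hence each face accounts for a bounded number of breaks. There are finitely many faces, so the total is at most a constant $N_1$ depending only on the description.

*(d) Conclusion.*

By (a) and (c), at most $2^M(N_1+1)$ steps are taken once $r_p\le\bar r$. By (1.2.2)(iii), this level is reached within a constant multiple of $1+\log(1+r_0)$ steps.

If $P$ is a cone with apex at the origin, all the $H(a)$ are homogeneous. We may then scale the whole sequence so that $r_0\le\bar r$.

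**Part (iii).** The cones of $\mathcal K$ are rational, so $\mathcal L_0$ can be chosen rational. By Remark (2.3.3) and induction on $j$, every $D_j$ can be chosen to consist of rational directions. A rational linear form which is bounded below on a rational polyhedron has a rational minimum. Hence the $H(a)$ are rational. Q.E.D.

### 3.3 Infinite Convergence Near the Parameter 1

(3.3.1) **THEOREM.** Let $P$ be a full dimensional polyhedron which is not smooth enough, with any finite description.

(i) There is $\delta>0$ such that, for each $\lambda\in(1,1+\delta)$, the relaxation method converges infinitely from some initial point.

(ii) Two supporting halfspaces can be added so that the projection method converges infinitely from some initial point.

*Proof.* We use the plane zigzag of [12] and [7, (A.1.2.1)]. Let $a$ and $g$ be normals of halfspaces tight at $y\in P$, with $\langle a,g\rangle=-c<0$. As $\dim P=n$, we have $c<1$.

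Choose $\sigma\in(0,1)$ such that, among the normals tight at $y$, every normal other than $a$ has inner product at most $1-\sigma$ with $a$, and likewise for $g$. For $0<\rho<\sigma/2$, put

$$\lambda(\rho)=\frac{1-\rho^2}{1-c\rho},\qquad x^0=y-\tau(a+\rho g).$$

Take $\tau>0$ so small that the halfspaces not tight at $y$ contain the ball of radius $2\tau$ about $y$.

At $x^0$, the halfspace with normal $a$ has violation $\tau(1-c\rho)>0$. Every other tight halfspace has violation at most $\tau(1-\sigma+\rho)$, which is smaller. With parameter $\lambda(\rho)$, the next point is therefore

$$x^1=y-\tau\rho\,(g+\rho a).$$

The situation repeats with $a$ and $g$ exchanged, and the sequence is infinite.

(i) The function $\lambda(\rho)$ is continuous, equals 1 at 0, and exceeds 1 on $(0,c)$. Small positive values of $\rho$ therefore give every $\lambda$ in some interval $(1,1+\delta)$.

(ii) The arc from $a$ to $g$ is longer than $\pi/2$, so its interior contains infinitely many orthogonal pairs. Choose a pair neither of whose members is a normal of the description. Move its members slightly apart along the arc, to get $a'$ and $g'$ with $\langle a',g'\rangle=-c'<0$.

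The halfspaces $H(a')$ and $H(g')$ are tight at $y$. After they are added, the constant $\sigma$ for this pair can be chosen independently of $c'$, for all small $c'$. Take $c'<\sigma/2$ and repeat the calculation with $\rho=c'$. The corresponding parameter is 1. Q.E.D.

(3.3.2) **COROLLARY.** Let $P$ be full dimensional.

(i) Some finite description guarantees termination for every fixed $\lambda\in[1,2]$ if and only if $P$ is smooth enough.

(ii) If $P$ is not smooth enough, the description of Theorem (3.2.1) guarantees termination for $\lambda=1$ and for $\lambda\in[1+\varepsilon,2]$, but for no $\lambda$ in some interval $(1,1+\delta)$.

*Proof.* Combine Theorems (1.2.5), (3.2.1) and (3.3.1). Q.E.D.

*Remark.* Item 2 of the Addendum to [7] characterizes the smooth enough polyhedra by termination for all $\lambda\in[1,2]$. The corollary confirms this characterization. The reason given there, infinite convergence at $\lambda=1$, is valid when any violated halfspace may be chosen. Under the most distant halfspace rule it can fail for redundant descriptions, and the parameters just above 1 take its place.

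## CHAPTER IV. CONCLUSIONS

For a full dimensional polyhedron, the shape of the solution set never prevents the projection method from terminating. A finite part of the complete family of supporting halfspaces always suffices, and it can include any prescribed finite part.

The improvement is not monotone. For a polyhedron which is not smooth enough, Theorems (3.2.1) and (3.3.1) can be applied in turn. They give an increasing sequence of finite descriptions on which the guarantee of termination is alternately gained and lost.

Our result is an existence theorem in exact arithmetic. The construction uses the face structure of $P$, and it is not proposed as a way of solving a given system. Three questions remain open.

1. How many inequalities must be added?
2. Can the constant $N$ be made to depend on $n$ alone?
3. Does the projection method have a terminating finite description whenever $P$ is nonempty? Our proof needs pointed normal cones, and hence $\dim P=n$.

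## APPENDIX. THE PLANE WEDGE

Measure directions in $R^2$ by their angle from a fixed axis. Let $P$ be the wedge of directions $[-\alpha,\alpha]$, with $0<\alpha<\pi/4$. Its facet normals have directions $\pm(\pi/2-\alpha)$. Put $u=-x$.

With these two normals alone, start with $u$ in direction $-\alpha$. Under the projection method, $u$ alternates between the directions $-\alpha$ and $\alpha$, and shrinks by the factor $\cos2\alpha$ at each step. The convergence is infinite.

Now add the two supporting halfspaces whose normals have directions $\pm\alpha$. After a first step along a normal of direction $t$, either $u=0$ or $u$ has direction $t\pm\pi/2$. By symmetry, two cases suffice.

*Case 1.* $t=\pi/2-\alpha$. If $u$ has direction $\pi-\alpha$, then $x\in P$. If $u$ has direction $-\alpha$, it is a positive multiple of a normal, and the next step gives $x=0$.

*Case 2.* $t=-\alpha$. If $u$ has direction $\pi/2-\alpha$, the next step gives $x=0$. If $u$ has direction $-\pi/2-\alpha$, the normal of direction $-\pi/2+\alpha$ is selected. The next point $x$ then has direction $\alpha$, and belongs to $P$.

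With four inequalities, the projection method therefore stops within two steps from every initial point, however narrow the wedge.
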